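# The Scaling Limit and the Iteration Number of the Primal-dual Active Set Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the primal-dual active set method for finite difference approximations of the obstacle problem $\min\{u,-\Delta u+F(x,u)-s\}=0$ on a bounded convex domain in $\mathbf R^d$. Here $F$ is Lipschitz and nondecreasing in $u$, the boundary values are smooth and either zero or strictly positive, and the stencil is symmetric with positive weights. The method starts from the obstacle or, for positive boundary values, from the unconstrained solution. For all but countably many constants $s$, and almost every $t>0$, iterate number $\lfloor t/h\rfloor$ converges as the mesh size $h\to0$. The limit is the largest evolution of subsolutions whose support obeys a speed limit. For all $s$ outside a set of Hausdorff dimension zero, the method finds the exact discrete solution in $(T(s)+o(1))/h$ iterations, where $T(s)<\infty$ is the duration of that evolution. For these problems the classical bound by the number $N$ of unknowns is thus replaced by an asymptotic formula of order $N^{1/d}$. Examples show that exceptional values of $s$ occur, and that $T(s)$ cannot in general be found by counting layers of nodes.

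**Keywords:** complementarity problem; primal-dual active set method; T-monotone operator; iteration number; scaling limit

**Classification:** AMS 90C33; 65K15; 35R35

## 1 Introduction

Obstacle, contact and optimal stopping problems lead to large complementarity problems, and the primal-dual active set method is a standard way to solve them. Each iteration guesses where the constraint is active and solves a reduced system on the other indices. For M-matrices the method goes back to Chandrasekaran [1]. Hintermüller, Ito and Kunisch [2] identified it with a semismooth Newton method, and it is also a case of Howard's policy iteration [3]. Li and Yang [4] extended it to strictly T-monotone operators and bounded the iteration number by the number $N$ of unknowns.

This bound does not describe what is seen on meshes. The semilinear example of [4] needs $4,5,7,10,12,14$ iterations as $N$ grows from $100$ to $3600$. Reisinger and Witte [5] showed that in one dimension the free boundary may advance by only one node per iteration. Recently Papadopoulos and Hintermüller [6] proved that nodes leave the obstacle only layer by layer. They also observed that halving $h$ asymptotically doubles the iteration number and stretches the error curve by the factor two. Layer arguments give lower bounds. They do not tell how fast the inactive set actually moves, or how long the last nodes take. Other solvers, such as multigrid [7] and interior point methods [8], have their own complexity theory and are not considered here.

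In this paper we identify the continuous process that the method follows, and deduce the leading term of its iteration number. We treat semilinear problems on convex domains, under assumptions (A1)–(A3) below and with the two starts of Algorithm 1. The load contains an additive constant $s$.

- For all but countably many $s$, the iterates have a limit in the time variable $t=kh$ (Theorem 4.1).
- For all $s$ outside a set of Hausdorff dimension zero, the number $k_h$ of iterations to exact termination satisfies $hk_h\to T(s)<\infty$ (Theorem 5.1). When $T(s)>0$, this proves the doubling law $k_{h/2}/k_h\to2$.

No regularity of the free boundary is assumed, and the dimension is arbitrary. The constant $T(s)$ depends on the stencil only through its convex hull. For the example of [4] we obtain the same formula when the method is stopped at a tolerance such as $h^p$, $p>0$.

Several tools are borrowed. We use relaxed limits of monotone schemes [9,10], maxima over balls as in [11,12], discrete nondegeneracy as in [13], and a discrete form of Caffarelli's measure estimate [14]. Discarding countably many values of a monotone parameter is familiar from level set flows [15]. The step specific to the method is Lemma 3.2: a small bump below an iterate can be carried along any lattice path, one step per iteration.

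## 2 Preliminaries

Let $\Omega\subset\mathbf R^d$, $d\ge1$, be bounded, open and convex. We write $d_\Omega(x)=\operatorname{dist}(x,\mathbf R^d\setminus\Omega)$, and $B(y,r)$ for an open ball. The following assumptions hold throughout.

**(A1)** $F:\mathbf R^d\times\mathbf R\to\mathbf R$ is Lipschitz with constant $\Lambda$ and nondecreasing in its second argument.

**(A2)** $b\in C^2(\mathbf R^d)$ is bounded together with its first and second derivatives. Either $b\equiv0$ or $\inf b>0$. We refer to the second case as $b>0$.

**(A3)** $S\subset\mathbf Z^d\setminus\{0\}$ is finite, $S=-S$, and $S$ contains the coordinate unit vectors. The we005 weights satisfy $a_e=a_{-e}>0$ and $\sum_{e\in S}a_e\,ee^T=2I$.

Put $P=\operatorname{conv}S$ and $R=\max_{e\in S}|e|$, so that $\overline B(0,d^{-1/2})\subset P\subset\overline B(0,R)$. For $h=1/n$, $n\ge2$, let $\Omega_h=\Omega\cap h\mathbf Z^d$ and $N=\#\Omega_h$. Define
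$$L_hu(x)=h^{-2}\sum_{e\in S}a_e\big(u(x)-u(x+he)\big).$$
This operator is consistent with $-\Delta$ and exact on quadratics. The usual $(2d+1)$-point scheme is a special case.

Unknowns on $\Omega_h$ are extended by $b$ to the rest of $h\mathbf Z^d$. Given $s\in\mathbf R$, we consider the complementarity problem
$$u\ge0,\qquad f(u):=L_hu+F(\cdot,u)-s\ge0,\qquad u\,f(u)=0\quad\text{on }\Omega_h.\tag{1}$$
The operator $f$ is strictly T-monotone, and it is the gradient of a strongly convex function. Hence (1) has a unique solution $u_h^*$, and the system $f(v)=0$ has a unique solution $v_h$. Constants $C$ may depend on the data and on $s$, but not on $h$ or on the iteration index.

**Lemma 2.1** Let $A\subset\Omega_h$, and let $u,v$ be grid functions. If $L_hu+F(\cdot,u)\le L_hv+F(\cdot,v)$ on $A$ and $u\le v$ on $(A+hS)\setminus A$, then $u\le v$ on $A$. The same holds with $F$ replaced by $0$.

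**Proof** At a positive maximum of $u-v$ over $A$ we have $L_h(u-v)\le0$. So all neighbours belong to $A$ and are maximum points too. Moving in a coordinate direction gives a contradiction. □

In particular, $u_h^*$ and $v_h$ are nondecreasing in $s$. The continuous equations are
$$-\Delta u+F(x,u)=s,\tag{2}$$
$$\min\{u,\,-\Delta u+F(x,u)-s\}=0.\tag{3}$$
Subsolutions (upper semicontinuous) and supersolutions (lower semicontinuous) are understood in the viscosity sense. The *upper limit* and *lower limit* of uniformly bounded grid functions $u_h$ are
$$\limsup_{h\to0,\ y\to x}u_h(y),\qquad\liminf_{h\to0,\ y\to x}u_h(y).$$
We use three standard facts about each of (2) and (3).

**(V1)** On a bounded open set, a bounded subsolution lies below a bounded supersolution if it does so on the boundary [10, Theorem 3.3 and Section 5.C]. The supersolution is made strict by adding a small positive concave quadratic.

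**(V2)** The upper semicontinuous envelope of the supremum of a uniformly bounded family of subsolutions is a subsolution [10, Lemma 4.2].

**(V3)** If $f(u_h)\le0$ at the grid points of an open set $O\subset\Omega$ for all small $h$, then the upper limit is a subsolution of (2) in $O$. If $f(u_h)\ge0$ there, the lower limit is a supersolution. The same holds for $\min\{u_h,f(u_h)\}$ and (3) [9, proof of Theorem 2.1].

**Lemma 2.2** We have
$$b-C(d_\Omega+h)\le v_h\le u_h^*\le b+C(d_\Omega+h).\tag{4}$$
Moreover, $v_h$ and $u_h^*$ converge uniformly to the continuous solutions $v_s$ of (2) and $u_s^*$ of (3) in $\Omega$ that equal $b$ outside $\Omega$.

**Proof** Lemma 2.1 gives $v_h\le u_h^*$. Let $\ell$ be the signed distance to a supporting hyperplane of $\Omega$, positive in $\Omega$, and put
$$q=(\ell+Rh)(\operatorname{diam}\Omega+R-\ell).\tag{5}$$
Then $L_hq=2$, and $q\ge0$ on $\Omega_h$ and at its neighbours. For large $C$, Lemma 2.1 gives $b-Cq\le v_h$ and, with $A=\{x\in\Omega_h:u_h^*>0\}$, also $u_h^*\le b+Cq$. Choosing the hyperplane at a nearest boundary point proves (4). Convergence follows from (4), (V3) and (V1). □

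## 3 The primal-dual active set method

Fix $c>0$. We state the method of [2,4] in terms of the inactive sets $I_k$.

**Algorithm 1** (the primal-dual active set method)

**Step 1** Set $k:=0$ and choose one of two starts. *Start I* takes $I_0=\{x\in\Omega_h:f(0)(x)\le0\}$. *Start II*, which we allow only when $b>0$, takes $I_0=\{x\in\Omega_h:v_h(x)\ge0\}$.

**Step 2** Solve $f(u^k)=0$ on $I_k$, with $u^k=0$ on $\Omega_h\setminus I_k$.

**Step 3** Put $I_{k+1}=\{x\in\Omega_h:f(u^k)(x)-c\,u^k(x)\le0\}$.

**Step 4** If $I_{k+1}=I_k$, stop and put $k_h=k$. Otherwise increase $k$ by one and go to Step 2.

Start I is the one used in [4], and Start II is the one used in [6]. After termination we continue both sequences as constants. We write $u_h^k$ when $h$ varies.

By (4), there is $M_1>0$ with $|F(x,z)-s|\le M_1$ for all $x\in\Omega$ and $0\le z\le\sup_h\sup u_h^*$. Put
$$\theta=M_1h^2/\min_e a_e.$$

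**Lemma 3.1** (i) We have $0\le u^k\le u^{k+1}\le u_h^*$ and $I_{k+1}=I_k\cup\{f(u^k)\le0\}$. The method stops with $u^{k_h}=u_h^*$. If $u^k=u_h^*$, then $k_h\le k+1$.

(ii) If $x\in I_{k+1}\setminus I_k$, then $F(x,0)\le s$ or $u^k(x+he)>0$ for some $e\in S$.

(iii) If $x\in\Omega_h$, and $F(x,0)\le s$ or $u^k(x+he)\ge\theta$ for some $e\in S$, then $x\in I_{k+1}$.

**Proof** Part (i) is the monotonicity argument of [2,4]. Comparison on $I_0$ with $0$ (Start I) or with $v_h$ (Start II) gives $u^0\ge0$. If $u^k\ge0$, the formula for $I_{k+1}$ follows from Step 3. Then $f(u^k)\le0=f(u^{k+1})$ on $I_{k+1}$, so $u^k\le u^{k+1}$. Comparison on $I_k$ gives $u^k\le u_h^*$. The remaining claims in (i) follow at once. For (ii) and (iii), note that at $x\in\Omega_h\setminus I_k$,
$$f(u^k)(x)=F(x,0)-s-h^{-2}\sum_ea_eu^k(x+he).\qquad\square$$

Part (ii) is a speed limit. The next lemma shows that the limit is attained wherever the iterate is large on a quadratic scale.

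**Lemma 3.2** For each $\eta\in(0,1)$ there is $M=M(\eta)$ with the following property. Let $\tau>0$, and let $h$ be small enough in terms of $\eta$ and $\tau$. Suppose that $y\in\mathbf R^d$ and $k\ge0$ satisfy
$$u^k\ge M\tau^2\ \text{ on }B(y,\eta\tau)\cap h\mathbf Z^d,\qquad b\ge M\tau^2\ \text{ on }B(y,(R+1)\tau)\setminus\Omega.$$
Then $\Omega_h\cap(y+\tau P)\subset I_{k+\lfloor\tau/h\rfloor}$.

**Proof** Let $\Psi(z)=e^{-16d|z|^2}-e^{-16d}$ and $r=\eta\tau$. There are $c_1,c_2\in(0,1)$ such that $\Delta\Psi\ge2c_1$ for $1/4\le|z|\le1$ and $\Psi\ge c_2$ for $|z|\le3/4$. Define the bump
$$\psi_{m,p}(x)=\begin{cases}m\Psi((x-p)/r)+\theta,&|x-p|<r,\\0,&|x-p|\ge r.\end{cases}$$
Outside the ball, the smooth expression in the first line is at most $\theta$. Hence, for small $h/r$ and $r/4\le|x-p|<r$,
$$L_h\psi_{m,p}(x)\le-c_1mr^{-2}+h^{-2}\theta\sum_ea_e\le-M_1\qquad\text{if }m\ge M_2r^2,\tag{6}$$
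where $M_2$ does not depend on $h$ or $r$. All bumps used below are at most $M\tau^2$ and vanish outside $B(y,(R+1)\tau)$. So they lie below $b$ outside $\Omega$.

Suppose that $u^j\ge\psi_{m,p_0}$ and $c_2m\ge M_2r^2$. Let $p_0,\dots,p_l$ be a path with steps in $hS$ and $lhR\le r/2$. We claim that
$$u^{j+i}\ge\psi_{c_2m,p_i},\qquad0\le i\le l.\tag{7}$$
This is clear for $i=0$. Assume it for $i<l$. Every $x\in\Omega_h\cap B(p_{i+1},r)$ has the neighbour $x-p_{i+1}+p_i$ in $B(p_i,r)$, where $u^{j+i}\ge\theta$. By Lemma 3.1(iii), $x\in I_{j+i+1}$, and so $L_hu^{j+i+1}(x)\ge-M_1$.

If $|x-p_{i+1}|<r/4$, then $|x-p_0|\le3r/4$, and therefore
$$u^{j+i+1}(x)\ge u^j(x)\ge c_2m+\theta\ge\psi_{c_2m,p_{i+1}}(x).$$
Now (6) and Lemma 2.1, applied on the remaining annulus, prove (7) for $i+1$.

Put $\nu=\lceil4R/\eta\rceil$ and $M=2M_2c_2^{-\nu}$. For small $h$ we have $u^k\ge\psi_{m,y}$ with $m=M\tau^2/2$. Let $x\in\Omega_h\cap(y+\tau P)$, and write $x-y=\sum t_ee$ with $t_e\ge0$ and $\sum t_e=\tau$. A path from $y$ with $\lfloor t_e/h\rfloor$ steps $he$ for each $e$ has $l\le\lfloor\tau/h\rfloor$ steps. It ends within $Ch<r$ of $x$.

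Split this path into at most $\nu$ pieces, each with at most $r/(2Rh)$ steps, and apply (7) to each piece. We obtain $u^{k+l}(x)\ge\theta>0$, so $x\in I_{k+l}$. □

## 4 The scaling limit

Define the closed sets
$$G_s=\{x\in\overline\Omega:F(x,0)\le s\}\cup\{x\notin\Omega:b(x)>0\},\qquad Z_s=\begin{cases}G_s&\text{for Start I},\\G_s\cup\{v_s\ge0\}&\text{for Start II}.\end{cases}$$

**Definition 4.1** A bounded upper semicontinuous function $w:\mathbf R^d\to[0,\infty)$ is *admissible* if it equals $b$ outside $\Omega$ and is a subsolution of (3) in $\Omega$. Put $K(w)=G_s\cup\overline{\{w>0\}}$. A *growth* is a family $(w_t)_{t>0}$ of admissible functions such that
$$K(w_t)\subset Z_s+tP,\qquad K(w_{t'})\subset K(w_t)+(t'-t)P\qquad(0<t<t').\tag{8}$$

**Lemma 4.1** There is a largest growth $(U_s(t))_{t>0}$. It is nondecreasing in $t$ and in $s$, and $U_s(t)\le u_s^*$.

**Proof** The function equal to $0$ in $\Omega$ and to $b$ outside gives a constant growth. By (V1), every admissible function lies below $u_s^*$. Let $U_s(t)$ be the upper semicontinuous envelope of the supremum of $w_t$ over all growths. It is admissible by (V2) and the continuity of $u_s^*$. The set $K(U_s(t))$ is the closure of the union of the sets $K(w_t)$, so (8) holds.

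If $(w_t)$ is a growth, so is $(w_{\min\{t,t_0\}})$. This gives monotonicity in $t$. Since $G_s$ and $Z_s$ increase with $s$, a growth for $s$ is a growth for every larger parameter. □

**Definition 4.2** Put
$$T(s)=\inf\{t>0:U_s(t)=u_s^*\},\qquad\Phi(s,t)=\int_\Omega U_s(t)\,dx.$$
We call $s$ *stable* if $\lim_{\sigma\uparrow s}\Phi(\sigma,t)=\Phi(s,t)$ for almost every $t>0$.

Every continuity point of the monotone function $s\mapsto\int_0^\infty e^{-t}\Phi(s,t)\,dt$ is stable. So all but countably many $s$ are stable.

**Remark 4.1** Formally, $U_s(t)$ solves (2) in a growing domain and vanishes on its moving boundary. With outer normal $\nu$, this boundary has velocity $\max_{e\in S}e\cdot\nu$ where $\nabla U_s\ne0$, and at most this velocity where $\nabla U_s=0$. This description is only an interpretation and is not used below.

Let $\overline u_t$ and $\underline u_t$ be the upper and lower limits of $u_h^{\lfloor t/h\rfloor}$.

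**Lemma 4.2** The family $(\overline u_t)$ is a growth. Hence $\overline u_t\le U_s(t)$.

**Proof** Each $\overline u_t$ is admissible by (4) and (V3). We first show that
$$x_h\in I_{\lfloor t/h\rfloor},\quad x_h\to x\ \text{ along a subsequence}\quad\Longrightarrow\quad x\in K(\overline u_t).\tag{9}$$
Otherwise some closed ball $\overline B(x,r)$ misses $K(\overline u_t)$. On this ball $u_h^{\lfloor t/h\rfloor}\to0$ uniformly. Moreover, $b=0$ at its points outside $\Omega$, and $F(\cdot,0)\ge s+\delta$ at its points in $\Omega$, for some $\delta>0$.

Consider $z=u_h^{\lfloor t/h\rfloor}-\frac{\delta}{4d}|\cdot-x_h|^2$ on the grid points of the ball. We have $z(x_h)\ge0$. For small $h$, the function $z$ is negative outside $B(x,r/2)$. It is also negative at every point other than $x_h$ where the iterate vanishes. So its maximum is attained at a point of $I_{\lfloor t/h\rfloor}\cap B(x,r/2)$. There $0\le L_hz\le-\delta+\delta/2$, a contradiction.

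By Lemma 3.1(ii),
$$I_{k+1}\cup G_s\subset(I_k\cup G_s)+hP.\tag{10}$$
If $x\in\Omega$ and $\overline u_{t'}(x)>0$, then $x$ is a subsequential limit of points of $I_{\lfloor t'/h\rfloor}$. So (9) and (10) give the second inclusion in (8).

All limit points of the sets $I_0$ lie in $Z_s$. For Start I this follows from $I_0\subset G_s+hP$, and for Start II from Lemma 2.2. With (10), this gives the first inclusion. □

The converse is the main step. After an arbitrarily small increase of $s$, the method keeps pace with every growth.

**Lemma 4.3** If $\sigma<s$ and $0<t_1<t_2$, then $\int_\Omega\underline u_{t_2}\,dx\ge\Phi(\sigma,t_1)$.

**Proof** If $Z_\sigma$ is empty, then $U_\sigma=0$ and there is nothing to prove. Otherwise we proceed in four steps.

*Step 1: contraction.* If $b>0$, put $\mu=1$. If $b\equiv0$, take $\mu>1$ close to $1$, and centre dilations at a fixed point of $\Omega$, written as the origin. Put
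$$w_t(x)=\mu^{-2}U_\sigma(t)(\mu x),\qquad K_t=\mu^{-1}K(U_\sigma(t)),\qquad Z=\mu^{-1}Z_\sigma,$$
where $K(\cdot)$ is formed with $G_\sigma$. We require $\sigma':=\sigma+\Lambda(\mu-1)\operatorname{diam}\Omega<s$. By (A1) and (8), the following hold.

(a) At points of $\Omega$ where $w_t>0$, we have $-\Delta w_t+F(x,w_t)\le\sigma'$ in the viscosity sense.

(b) $K_t$ contains $\overline{\{w_t>0\}}$, and $F(\cdot,0)\le\sigma'$ on the rest of $K_t$.

(c) $K_t\subset Z+tP$, and $K_{t'}\subset K_t+(t'-t)P$ for $t<t'$.

(d) If $b\equiv0$, all $K_t$ lie in the compact subset $\mu^{-1}\overline\Omega$ of $\Omega$.

*Step 2: the first iterations.* Put $\delta=(t_2-t_1)/3$. We claim that there is $\rho_0>0$ such that, for small $h$,
$$\{x\in\Omega_h:\operatorname{dist}(x,Z)\le2\rho_0\}\subset I_{\lfloor\delta/h\rfloor}.\tag{11}$$
Near the points of $Z$ with $F(\cdot,0)\le\sigma'$, this follows from Lemma 3.1(iii).

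For Start II, note that $v_s>v_\sigma$ in $\Omega$. Indeed, adding to $v_\sigma$ a small multiple of any nonnegative function in $C_c^\infty(\Omega)$ gives a subsolution of (2). So $v_s>0$ on the compact set $\{x\in\overline\Omega:v_\sigma\ge0\}$, and nearby grid points of $\Omega$ lie in $I_0$.

If $b>0$, we must also treat $\partial\Omega$. Take $\eta=1/(2\sqrt d)$ and $\tau\le\delta$ with $M(\eta)\tau^2\le\inf b$. Apply Lemma 3.2, with $k=0$, to each exterior ball $B(y,\eta\tau)$ that touches $\partial\Omega$. The set $y+\tau P$ contains the ball of radius $\eta\tau$ about the touching point. This proves (11).

Suppose that $b>0$ and $k\ge\lfloor\delta/h\rfloor$. Compare $u^k$ with $b-Cq$ on the layer $\{d_\Omega<\rho_0\}$, where $q$ is given by (5). For large $C$, the function $b-Cq$ is negative on the rest of $\Omega$. We obtain
$$u^k\ge b-C_1(d_\Omega+h).\tag{12}$$
So there are $c_3,\rho_1>0$ with $u^k\ge c_3$ on $\{d_\Omega\le2\rho_1\}$ for small $h$. Fix a smooth $\chi:\mathbf R^d\to[0,1]$ that equals $1$ where $d_\Omega\le\rho_1/2$ and $0$ where $d_\Omega\ge\rho_1$. If $b\equiv0$, put $\chi=0$ and $c_3=\rho_1=1$.

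*Step 3: linear growth from the boundary of a thickened set.* Let $\kappa\in(0,1)$ and $0<\rho<\min\{1,\rho_0,\rho_1/2\}$ be small. If $b\equiv0$, we require $d_\Omega>3\rho$ on $\mu^{-1}\overline\Omega$. Put
$$O_t=\{x\in\Omega:\operatorname{dist}(x,K_t)<\rho\}.$$
Suppose that $k(h)\ge\lfloor\delta/h\rfloor$ and
$$O_t\cap\Omega_h\subset I_{k(h)}\quad\text{for all small }h.\tag{13}$$
Let $V\ge0$ be the lower limit of $u_h^{k(h)}$. By (V3), it is a supersolution of (2) in $O_t$. We claim that $V\ge W$ in $O_t$, where
$$W(x)=\max_{\overline B(x,\rho)}w_t+\kappa\big(\rho^2-\operatorname{dist}(x,K_t)^2\big)-C_2\rho\,\chi(x).$$

If $b>0$, then (4) and (12) allow us to choose $C_2$, independent of $\rho$, $\kappa$ and $t$, so that $W\le V$ wherever $d_\Omega\le\rho$. If $b\equiv0$, the closure of $O_t$ has no such points, and we put $C_2=0$. It remains to apply (V1) on $O'=O_t\cap\{d_\Omega>\rho\}$.

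First let $x\in\partial O'$ with $d_\Omega(x)>\rho$. Then $\operatorname{dist}(x,K_t)=\rho$, so $w_t=0$ on the open ball $B(x,\rho)$. By (a) and $w_t\ge0$, the function $w_t+C|\cdot|^2$ is subharmonic in $\Omega$. At $y\in\partial B(x,\rho)$, the mean value inequality and upper semicontinuity give $w_t(y)\le w_t(y)/2$. Hence $w_t$ vanishes on the closed ball, and $W(x)\le0\le V(x)$.

Next let $\varphi\in C^2$ touch the upper semicontinuous function $W$ from above at $x_0\in O'$. Let $y$ maximize $w_t$ on $\overline B(x_0,\rho)$, and let $y'$ be a point of $K_t$ nearest to $x_0$. Put
$$\zeta(x)=\kappa(\rho^2-|x-y'|^2)-C_2\rho\,\chi(x).$$
Then $\varphi-\zeta$ touches $w_t(\cdot-x_0+y)$ from above at $x_0$. If $w_t(y)>0$, then (a) gives
$$-\Delta(\varphi-\zeta)(x_0)+F(y,w_t(y))\le\sigma'.$$
If $w_t(y)=0$, then $w_t$ vanishes near $y'$, so $F(y',0)\le\sigma'$ by (b). Also, $\varphi-\zeta$ has a local minimum at $x_0$. Thus the same inequality holds with $y'$ in place of $y$. In both cases,
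$$-\Delta\varphi(x_0)+F(x_0,W(x_0))\le\sigma'+2d\kappa+C_2\rho\|\Delta\chi\|_\infty+\Lambda(\rho+\kappa\rho^2).$$
The right side is below $s$ for small $\kappa$ and $\rho$, independently of $t$. This proves the claim.

Using also $V\ge c_3$ where $\chi\ne0$, we conclude that (13) implies
$$V\ge w_t-C_2\rho\ \text{ in }\Omega,\qquad V\ge\min\big\{c_3,\ \kappa\big(\rho^2-\operatorname{dist}(\cdot,K_t)^2\big)\big\}\ \text{ in }\overline\Omega.\tag{14}$$

*Step 4: propagation.* Choose $\eta>0$ so small that $\vartheta=1-2\eta\sqrt d$ is positive and $t_1/\vartheta<t_1+\delta$. Let $M=M(\eta)$. Choose $\tau\in(0,\delta)$ so small that $(R+1)\tau\le\rho$ and
$$2M\tau^2\le\min\{c_3,\ \kappa\rho\eta\tau\}.$$
If $b>0$, we also require $M\tau^2\le\inf b$.

Assume (13). By (14) and compactness, for small $h$ we have $u_h^{k(h)}\ge M\tau^2$ at all grid points within distance $\rho-\eta\tau$ of $K_t$. So Lemma 3.2 applies to every $y$ within distance $\rho-2\eta\tau$ of $K_t$. Hence $I_{k(h)+\lfloor\tau/h\rfloor}$ contains all points of $\Omega_h$ in
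$$K_t+\overline B(0,\rho-2\eta\tau)+\tau P\ \supset\ K_t+\vartheta\tau P+\overline B(0,\rho).$$
By (c), statement (13) therefore holds for each $t'\in(t,t+\vartheta\tau]$, with $k(h)+\lfloor\tau/h\rfloor$ in place of $k(h)$.

By (c) and (11), statement (13) holds for $t=\min\{t_1,\rho_0/R\}$ and $k(h)=\lfloor\delta/h\rfloor$. After finitely many repetitions it holds for $t=t_1$, with
$$hk(h)\le\delta+t_1/\vartheta+\tau<t_2.$$
Now (14) gives $\underline u_{t_2}\ge w_{t_1}-C_2\rho$ in $\Omega$. Integrate and let $\rho\to0$. Since $\int_\Omega w_{t_1}=\mu^{-2-d}\Phi(\sigma,t_1)$, letting $\mu\to1$ finishes the proof. □

We extend grid functions as constants on the cubes $x+[0,h)^d$.

**Theorem 4.1** Assume (A1)–(A3), and let $s$ be stable; this excludes at most countably many values. Then, for every $t>0$ at which the monotone function $\Phi(s,\cdot)$ is continuous, the iterates of Algorithm 1 satisfy
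$$u_h^{\lfloor t/h\rfloor}\to U_s(t)\quad\text{almost everywhere and in }L^2(\Omega)\text{ as }h\to0.$$

**Proof** Lemma 4.3 and stability give $\int_\Omega\underline u_t\ge\Phi(s,t')$ for almost every $t'<t$. By continuity, $\int_\Omega\underline u_t\ge\Phi(s,t)$. Lemma 4.2 gives $\underline u_t\le\overline u_t\le U_s(t)$, so these three functions agree almost everywhere. Dominated convergence completes the proof. □

## 5 The iteration number

Theorem 4.1 does not see changes on few nodes. To pass to exact termination, we show that such changes take only $o(1/h)$ iterations.

Let $(u,v)=h^d\sum_{\Omega_h}uv$, with norm $\|\cdot\|$, and put $|A|_h=h^d\#A$. For $z$ vanishing outside $\Omega_h$, put $\|z\|_L^2=(L_hz,z)$. The discrete Sobolev inequality and Hölder's inequality give $\beta=\beta(d)>0$ with
$$\|z1_A\|\le C|A|_h^\beta\,\|z\|_L\qquad(A\subset\Omega_h).\tag{15}$$
Let $J$ be a function with gradient $f$ for this inner product. By (A1),
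$$\tfrac12\|u-v\|_L^2\le J(u)-J(v)-(f(v),u-v)\le Ch^{-2}\|u-v\|^2.\tag{16}$$
Put
$$z_k=u_h^*-u^k,\qquad E_k=J(u^k)-J(u_h^*),\qquad D_k=\{x\in\Omega_h\setminus I_k:u_h^*(x)>0\}.$$
Then $\|z_k\|_L^2\le2E_k$.

**Lemma 5.1** The sequence $E_k$ is nonincreasing, and
$$E_{k+2m}\le C(mh)^{-2}\|z_k\|^2\quad(m\ge1),\qquad E_{k+m}\le\frac{C|D_k|_h^\beta}{(m+1)h}\,E_k\quad(m\ge0).\tag{17}$$

**Proof** As for conjugate gradients, the gain comes from orthogonal residuals. The residual $r_j=(-f(u^j))^+$ is supported in $I_{j+1}\setminus I_j$. The iterate $u^{j+1}$ minimizes $J$ among vectors supported in $I_{j+1}$. Comparing it with $u^j$ plus a small multiple of $h^2r_j$, and using (16), we get
$$h^2\|r_j\|^2\le C(E_j-E_{j+1}).$$
Convexity and $(f(u^j),u^j)=0$ give
$$E_j\le-(f(u^j),u_h^*)\le\|r_j\|\,\|u_h^*1_{I_{j+1}\setminus I_j}\|.$$
The sets $I_{j+1}\setminus I_j$, $j\ge k$, are disjoint from each other and from $I_k$. Hence the Cauchy–Schwarz inequality yields
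$$Q_k:=h\sum_{j\ge k}E_j\le CE_k^{1/2}\|z_k1_{D_k}\|.\tag{18}$$
Since $Q_k\ge(m+1)hE_{k+m}$, the second inequality in (17) follows from (15).

For $j\ge k$, estimate (18) and $\|z_j\|\le\|z_k\|$ give $hQ_j^2\le C\|z_k\|^2(Q_j-Q_{j+1})$. Thus
$$Q_{j+1}^{-1}-Q_j^{-1}\ge h/(C\|z_k\|^2)$$
as long as $Q_{j+1}>0$. Hence $Q_{k+m}\le C\|z_k\|^2/(mh)$. Since $mhE_{k+2m}\le Q_{k+m}$, the first inequality follows. □

We shall use the following condition on $s$.

**(H)** There are $\alpha\in(0,1]$ and $C$ such that $|\{x\in\Omega:|F(x,0)-s|\le\delta\}|\le C\delta^\alpha$ for all $\delta>0$.

**Lemma 5.2** Under (H), we have $|\{x\in\Omega_h:0<u_h^*\le\varepsilon\}|_h\le C\varepsilon^{\alpha/15}$ for $h\le\varepsilon\le1$.

**Proof** Write $u=u_h^*$, $\delta=\varepsilon^{1/15}$ and $\eta=\varepsilon^{1/3}$. Take a smooth $\chi$ with values in $[0,1]$ and $|D^2\chi|\le C\delta^{-2}$, equal to $0$ where $d_\Omega\le2R\delta$ and to $1$ where $d_\Omega\ge4R\delta$. The grid points with $d_\Omega<4R\delta$ or $|F(\cdot,0)-s|\le(\Lambda+1)\delta$ have measure at most $C\delta^\alpha$. Let $X$ consist of the other points with $0<u\le\varepsilon$. On $X$ we have $\chi=1$ and $|L_hu|\ge\delta$.

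Let $\Pi_\gamma$ be truncation to $[-\gamma,\gamma]$, and let $\Theta$ be its primitive vanishing at $0$. Then $0\le\Theta(a)\le\gamma|a|$ and
$$\Pi_\gamma(a)(a-a')\ge\Theta(a)-\Theta(a')+\tfrac12|\Pi_\gamma(a)-\Pi_\gamma(a')|^2.$$
Write $\partial_ep=(p(\cdot+he)-p)/h$. Apply this inequality to neighbouring values of a grid function $p$, and sum by parts against $\chi$. We obtain
$$\sum_{e\in S}\big(\chi,|\partial_e\Pi_\gamma(p)|^2\big)\le C\big(\chi\Pi_\gamma(p),L_hp\big)^++C\gamma\delta^{-2}\|p\|.\tag{19}$$

First take $p=u$ and $\gamma=2\varepsilon$. Since $|L_hu|\le M_1$ where $u>0$, the right side is at most $C\varepsilon\delta^{-2}$. Let $X_1$ be the set of $x\in X$ with $|\partial_eu(x)|>\eta$ for some $e$. As $h\eta\le\varepsilon$, we also have $|\partial_e\Pi_\gamma(u)(x)|\ge\eta$ there. Hence
$$|X_1|_h\le C\varepsilon\delta^{-2}\eta^{-2}=C\varepsilon^{1/5}.$$

Next take $p=\partial_eu$ and $\gamma=\eta$. From $J(u)\le J(b)$ and (16), we get $\|u-b\|_L\le C$, so $\|p\|\le C$. On the support of $\chi$,
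$$L_hp=\partial_e[f(u)]-\partial_e[F(\cdot,u)].$$
Complementarity gives $\Pi_\eta(p)\,\partial_e[f(u)]\le0$, and (A1) gives $-\Pi_\eta(p)\,\partial_e[F(\cdot,u)]\le C\eta$. So the right side of (19) is at most $C\eta\delta^{-2}$.

For $x\in X\setminus X_1$, truncation changes neither $\partial_eu(x)$ nor $\partial_eu(x-he)$. Since $L_hu=\frac12\sum_ea_e\partial_{-e}\partial_eu$, we get
$$\delta^2|X\setminus X_1|_h\le C\eta\delta^{-2}.$$
That is, $|X\setminus X_1|_h\le C\varepsilon^{1/15}$. □

Put $g_h=\exp(-\ln^2h)$, which tends to zero faster than every power of $h$.

**Lemma 5.3** Under (H) there is $\gamma>0$ such that $E_k\le1$ implies
$$\|z_{k+m}\|_\infty\le g_h\quad\text{for all }m\ge Ch^{-1}\big(E_k^\gamma+h^\gamma\ln^2h\big).$$

**Proof** For $j\ge k$, put $\varepsilon=\max\{h,E_j^{1/3}\}$. Since $z_j=u_h^*$ on $D_j$, Lemma 5.2 gives
$$|D_j|_h\le C\varepsilon^{\alpha/15}+\varepsilon^{-2}\|z_j\|^2\le C\varepsilon^{\alpha/15}.$$
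Take $\gamma=\alpha\beta/45$. By (17), $E_j$ is halved within $Ch^{-1}(E_j^\gamma+h^\gamma)$ iterations. Summing a geometric series, we see that $i$ successive halvings take at most $Ch^{-1}(E_k^\gamma+ih^\gamma)$ iterations. Since $\|z_j\|_\infty\le Ch^{-d/2}E_j^{1/2}$, it suffices to take $i\le C\ln^2h$. □

Let $k_h(\varepsilon)$ be the first $k$ with $\|u^k-u_h^*\|_\infty\le\varepsilon$. Recall that $k_h$ is the index at which Algorithm 1 stops with the exact solution.

**Theorem 5.1** Assume (A1)–(A3).

(i) For every $s$ and every sequence $\varepsilon_h\to0$ of nonnegative tolerances, $\liminf_{h\to0}hk_h(\varepsilon_h)\ge T(s)$.

(ii) Let $s$ be stable and satisfy (H). Then $T(s)<\infty$, and $hk_h(\varepsilon_h)\to T(s)$ whenever $g_h\le\varepsilon_h\to0$.

(iii) For all $s$ outside a set of Hausdorff dimension zero, $T(s)<\infty$ and
$$k_h=\frac{T(s)+o(1)}{h}=\big(T(s)+o(1)\big)\Big(\frac N{|\Omega|}\Big)^{1/d}\qquad(h\to0).$$

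**Proof** (i) Suppose that $hk_h(\varepsilon_h)\le t$ along a subsequence, where $t>0$. Then $\overline u_t=u_s^*$ by Lemma 2.2, so $U_s(t)=u_s^*$ by Lemma 4.2. Hence $T(s)\le t$.

(ii) By (4) and (17), we have $E_k\le1$ for some $k\le C/h$. Lemma 5.3 then gives $k_h(g_h)\le C/h$, so $T(s)<\infty$ by (i).

Fix $t>T(s)$ and $\delta>0$. The function $\Phi(s,\cdot)$ is constant near $t$. Thus Theorem 4.1 and Lemma 2.2 give $\|z_{\lfloor t/h\rfloor}\|\to0$. By (17), $E_k\to0$ for $k=\lfloor t/h\rfloor+2\lceil\delta/h\rceil$. By Lemma 5.3, another $o(1/h)$ iterations bring the error down to $g_h$. So
$$\limsup_{h\to0}hk_h(g_h)\le t+2\delta.$$
Let $t\downarrow T(s)$ and $\delta\downarrow0$, and use (i).

(iii) We discard three sets of parameters. The first is the countable set of unstable $s$.

The second is the set where (H) fails. Let $\mathfrak m$ be the image of Lebesgue measure on $\Omega$ under $F(\cdot,0)$. If (H) fails at $s$, then for every $\alpha\in(0,1]$,
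$$\limsup_{\delta\to0}\delta^{-\alpha}\,\mathfrak m([s-\delta,s+\delta])=\infty.$$
The points where a finite measure has infinite upper $\alpha$-density have zero $\alpha$-dimensional Hausdorff measure [16, Theorem 6.9]. So the second set has dimension zero.

To define the third set, let
$$Y_h=\{s:0<u_h^*(x)\le g_h\text{ for some }x\in\Omega_h\}.$$
Suppose that $u_h^*(x)>0$ for two parameters $s<s'$, and let $z\ge0$ be the difference of the two solutions. Subtracting their equations at $x$ gives
$$s'-s\le\Big(h^{-2}\sum_ea_e+\Lambda\Big)z(x).$$
So $Y_h$ is covered by $N$ intervals of length $Ch^{-2}g_h$, with $C$ independent of $s$. For each $\alpha>0$, the series $\sum_{h=1/n}h^{-d}(h^{-2}g_h)^\alpha$ converges. Therefore the set of $s$ that belong to infinitely many $Y_h$ has dimension zero. This is the third set.

Let $s$ lie outside all three sets, let $h$ be small, and put $k=k_h(g_h)$. Then $u^k>0$ wherever $u_h^*>0$, so $I_k$ contains all such points of $\Omega_h$. Lemma 2.1 gives $u^k=u_h^*$. Hence $k_h(g_h)\le k_h\le k_h(g_h)+1$, and (ii) completes the proof. □

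**Remark 5.1** By (8),
$$T(s)\ge\inf\big\{t>0:\{u_s^*>0\}\subset Z_s+tP\big\}.\tag{20}$$
So $T(s)>0$ unless $Z_s$ already contains $\{u_s^*>0\}$. When $T(s)>0$, part (iii) gives $k_{h/2}/k_h\to2$. Theorem 4.1 gives, in $L^2$, the stretching of the error curve observed in [6].

**Remark 5.2** Lemma 4.2 uses only the start, the reduced systems, nonnegativity of the iterates and (10). Hence the lower bound $T(s)$ applies to every rule for choosing active sets that has these properties. For the parameters in (iii), Algorithm 1 is asymptotically optimal among all such rules.

**Remark 5.3** The weights $a_e$ do not occur in Definition 4.1, and replacing $P$ by $mP$ divides $T(s)$ by $m$. For example, take an integer $m\ge2$ and give weight $1-\epsilon$ to $\pm e_i$ and weight $\epsilon/m^2$ to $\pm me_i$, where $e_i$ are the coordinate vectors. This divides the constant of the standard scheme by $m$, however small the fixed number $\epsilon>0$ is.

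## 6 Examples

We use the standard stencil and Start I unless stated otherwise. The iteration counts quoted below come from [4] and [6].

**Example 6.1** (the problem of [4]) Let $\Omega=(0,1)^2$, $b\equiv0$, $s=0$ and
$$F(x,u)=\frac{u^+}{1+u^+}+10x_1+x_2-8.$$
Condition (H) holds with $\alpha=1$. We show that $s=0$ is stable. By (V1), $U_0(t)\le4x_1(1-x_1)\le1$. For $0\le w\le1$ and $\mu>1$,
$$\frac{\mu^{-3}w}{1+\mu^{-3}w}\le\frac1\mu\cdot\frac w{1+w}.$$
It follows that $\mu^{-3}U_0(t)(\mu x)$ is admissible for $\sigma=8/\mu-8$. Since $\mu^{-1}G_0\subset G_\sigma$, these functions form a growth. Hence $\Phi(\sigma,t)\ge\mu^{-5}\Phi(0,t)$, which proves stability.

Moreover $T(0)>0$. Otherwise $u_0^*$ would vanish outside $G_0$, while Hopf's lemma would give it a nonzero normal derivative on the line $10x_1+x_2=8$. This contradicts $u_0^*\in C^1(\Omega)$.

So for this problem every tolerance $h^p$, $p>0$, is reached in $(T(0)+o(1))\sqrt N$ iterations. In [4, Table 2], the product of $h$ and the iteration number lies between $0.22$ and $0.25$ on every mesh but the coarsest.

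**Example 6.2** (an explicit constant) Let $b\equiv0$, $F=|x|^2$ on $\overline\Omega$, and $s>0$. Put $r_*=\sqrt{s(d+2)/d}$ and assume that $\overline B(0,r_*)\subset\Omega$. Then
$$Z_s=\overline B(0,\sqrt s),\qquad u_s^*=\frac{\big((r_*^2-|x|^2)^+\big)^2}{4(d+2)}.$$
Take any stencil, and let $r_P$ be the inradius of $P$. Choose $c_t$ so that $(u_s^*-c_t)^+$ is positive exactly on the open ball of radius $\min\{\sqrt s+r_Pt,\ r_*\}$. These functions form a growth. Together with (20), this gives
$$T(s)=(r_*-\sqrt s)/r_P.$$
For $d=2$, the value is $(2-\sqrt2)\sqrt s$ for the five-point scheme. It is $(\sqrt2-1)\sqrt s$ for every nine-point scheme on the $3\times3$ stencil that satisfies (A3).

**Example 6.3** (the one-dimensional problem of [6]) After the substitution $u\mapsto1-u$, this problem has $\Omega=(0,1)$, $b=1$, $F=20$, $s=0$ and Start II. By symmetry, consider $x\le1/2$. The set $Z_0$ ends at $x_0=(1-\sqrt{3/5})/2$, and the free boundary is at $x_*=10^{-1/2}$.

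Put $r=\min\{x_0+t,x_*\}$. The functions equal to $(1-x/r)(1-10rx)$ on $[0,r]$ and to zero on $[r,1/2]$ form a growth. With (20), we get
$$T(0)=x_*-x_0=0.2035\ldots$$

Table 1: The value $T(0)/h$ and the iteration numbers in [6, Table 2]

| $1/h$ | 16 | 32 | 64 | 128 | 256 | 512 | 1024 |
|---|---|---|---|---|---|---|---|
| $T(0)/h$ | 3.3 | 6.5 | 13.0 | 26.1 | 52.1 | 104.2 | 208.4 |
| iterations | 5 | 8 | 14 | 27 | 54 | 106 | 210 |

**Example 6.4** (counting layers can fail by any factor) Let $\Omega=(0,1)$, $b=1$, $s=0$ and $F=1+2\cos(2\pi mx)$, where $m$ is a positive integer. Then $u_0^*\ge1-\frac32x(1-x)>0$, and the right side of (20) is at most $1/m$. We show that $T(0)>1/18$ for all $m$.

Let $\xi\in(\pi/2,2)$ solve $\xi=2\sin\xi$. On each closed interval of radius $\xi/(2\pi m)$ about a minimum point of $F$, let $p$ solve $p''=F$ with $p=p'=0$ at both ends. Put $p=0$ on the remaining open set $\Gamma\subset\Omega$. Then $p$ is a supersolution of (3), $\Gamma\cap Z_0=\emptyset$, and $|\Gamma|>1/3$.

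Let $A_t=\Gamma\setminus K(U_0(t))$. Between any two points of $A_t$, we have $U_0(t)\le p$ by (V1). So $A_t$ is the intersection of $\Gamma$ with an interval.

By (8), $A_{t+\tau}$ contains each component of $A_t$ shortened by $\tau$ at both ends. Let $\tau$ be less than half the length of an interior component of $\Gamma$. Then only the two outer components of $A_t$ can vanish in this shortening. Since $A_{t+\tau}$ is again the intersection of $\Gamma$ with an interval, at most $3\tau$ is lost at each end. Finally, $|A_t|\to|\Gamma|$ as $t\to0$, and $A_t=\emptyset$ for $t>T(0)$. Hence $T(0)\ge|\Gamma|/6$.

**Example 6.5** (an exceptional parameter) Let $\Omega=(0,1)^2$, $b=1$ and $s=0$. Put $y=x_2-1/2$ and $F=e^{-1/|y|}$, with $F=0$ for $y=0$. The data are smooth, and $u_h^*>0$ on $\Omega_h$.

If $n=1/h$ is odd, then $F>0$ at all grid points. By Lemma 3.1(ii), the inactive set must grow from $\partial\Omega$. Hence $k_h\ge(n-3)/2$.

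If $n$ is even, then $I_0$ contains the row $y=0$. Suppose that $I_k$ contains all rows with $|y|<a$, where $a\le1/2$ is a positive multiple of $h$. Put $\omega=\pi/(2a)$, and define $\lambda\in(0,\omega]$ by $\cosh\lambda h+\cos\omega h=2$. On these rows, Lemma 2.1 gives
$$u^k\ge\cos(\omega y)\,\frac{\cosh(\lambda(x_1-1/2))}{\cosh(\lambda/2)}-\tfrac12e^{-1/a}(a^2-y^2).$$
For $|y|=a-h$, the right side is at least $e^{-1/a}h(1/a-a)\ge h^2e^{-1/a}$. So the points of $\Omega_h$ with $|y|=a$ belong to $I_{k+1}$.

Comparison with $1-x_2/a-x_2(a-x_2)/2$ shows in the same way that one row is gained from the bottom in each iteration. By symmetry, the same holds at the top. Hence $k_h\le n/4$ for even $n$, and $hk_h$ has no limit.

The exceptional set in Theorem 5.1(iii) therefore cannot be omitted, even for smooth data. We have not proved a rate for the term $o(1)$. For Example 6.1, the formula is proved for every tolerance $g_h\le\varepsilon_h\to0$, but not for exact termination at the particular value $s=0$.
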